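\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\title{Robust Dynamic Coded Distributed Storage with Arbitrary Storage Constraints: Asymptotic Capacity for Independently Failing Servers and Exact Worst-Case Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust Dynamic Coded Distributed Storage (RDCDS), users who know nothing about the stored data add increments to a message held by $N$ servers, some of which drop out of each operation. Its limits have been known for worst-case dropouts, with one storage limit imposed on some or all servers. We determine the asymptotic capacity when servers drop out at random, independently of one another and possibly in geometric bursts. Let Server $n$ store a bounded number $m_n$ of symbols from a large enough field, and let it be available with probability $a_n$ for a read and $b_n$ for an update. As $N$ and the number of updates grow, at any relative speed, the longest message that can be maintained with slowly vanishing failure probability has $\sum_n m_n(a_n+b_n-1)^++o(N)$ symbols. Thus the overlap that random read and update sets have by chance cannot be exploited, even by nonlinear, time-varying codes that know all past dropouts. The result extends to download and upload budgets and to secure increments. Its proof rests on a new cut-set bound between two different dropout histories. For worst-case threshold dropouts and arbitrary rational storage limits, we find the exact update threshold, upload cost and steady-state download cost, and attain them with one linear code. This settles the problem left open by Zhao, Jia and Jia.
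\end{abstract}

\section{Introduction}
Robust Dynamic Coded Distributed Storage (RDCDS) asks how $N$ servers should hold a message that is read and modified while some of them are unreachable. A read must return the current message. An update adds an increment to it. The updating user knows nothing about the storage, cannot touch the dropout servers, and may wish to hide the increment from any $X$ servers. The problem grew out of private read and write \cite{JiaJafar} and was formulated by Jia and Jia \cite{JJ}. They showed that if each server stores at most $1/K_c$ of the message and any $R_r$ servers suffice for a read, then an update needs $N-R_r+\lceil K_c\rceil+X$ servers. They also found the optimal download and upload costs. Zhao, Jia and Jia \cite{ZJJ} solved the case in which the limit $1/K_c$ applies to only some servers, and left arbitrary storage limits open.

These are worst-case results. The update threshold comes from a read and an update that overlap as little as possible, and the download bound assumes that every dropout pattern has already occurred. Random dropouts look far more benign. Suppose that each server stores one symbol and is reached, independently, with probability $a$ by a read and $b$ by an update. The two operations then share about $abN$ servers, whereas sets of the same sizes are only guaranteed to share $(a+b-1)^+N$. If updates overwrote the message, an MDS code would maintain about $abN$ symbols. Probabilistic quorum systems \cite{MRWW} are built on such chance overlaps. It is therefore natural to ask whether the known limits of RDCDS reflect its additive updates or only its worst-case formulation.

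In this work, we show that the limits persist under random dropouts. In the example above the capacity is $(a+b-1)^+N+o(N)$ as soon as the number $T$ of updates tends to infinity, however slowly. In particular, independent servers that are available half of the time support no positive rate. Theorem \ref{thm:cap} gives the asymptotic capacity for independently failing servers with individual availabilities, bounded individual storage, download and upload budgets, and $X$-secure increments. A memoryless linear code attains it. The converse covers nonlinear and time-varying codes that are told all past dropouts for free.

The usual cut-set bounds cannot prove this, because they also apply to codes that know the future update dropouts, and such codes reach $abN$ for every fixed $T$. We instead prove a cut-set bound between an update in one dropout history and a read in \emph{another} history with the same past (Theorem \ref{thm:two}). The two histories may be coupled adversarially, which brings back the smallest overlap. The bound holds for every dropout distribution. Its error term is of order $M/\log T$, where $M$ is the total storage, and in this generality that order is optimal.

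We then return to worst-case dropouts and settle the question of \cite{ZJJ} for all rational storage limits (Theorem \ref{thm:wc}). One water-filling formula gives the upload cost and, in the steady state, the download cost and the total storage. The converse is that of \cite{JJ,ZJJ} with general limits. The new part is a single code that meets all the bounds.

We draw on several earlier ideas. The value $a+b-1$ is familiar from memories with erasures and with stuck cells known only to the writer \cite{HE}, and our code for random dropouts is a partitioned code \cite{Heegard} that nulls the dropout servers as in \cite{JiaJafar}. In those memories, showing the stuck cells to the reader raises the capacity to $ab$. Our converse says that this gain disappears when increments accumulate. For $a=b$ the resulting rate equals the quantum capacity of the erasure channel \cite{BDS}. The proof uses the conditional copy of Zhang and Yeung \cite{ZY}. Its theme, that a bounded memory absorbing many additive updates must behave almost reversibly, also appears in \cite{LNW}. Our worst-case code descends from communication-efficient secret sharing \cite{HLKB,BE} and from the re-encoding step of \cite{ZJJ}.

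{\it Notations:} We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. Calligraphic letters denote sets and subspaces. A set used as a subscript collects the corresponding variables, as in $\Q_{\cX}=(\Q_n)_{n\in\cX}$. Likewise $V^{(i,k]}=(V^{(i+1)},\dots,V^{(k)})$ and $V^{[0,k]}=(V^{(0)},\dots,V^{(k)})$. Entropies are in $q$-ary units.

\section{Problem Statement}
There are $N$ servers, and the message lies in $\F_q^L$. Time slot $t\ge1$ consists of an update with security level $X^{(t)}\le N$ that reaches the servers $\cU^{(t)}\subset[N]$, followed by a read that reaches the servers $\cR^{(t)}\subset[N]$. The sequence $\sigma=(\cU^{(t)},\cR^{(t)},X^{(t)})_{t\ge 1}$ is the \emph{history}. After slot $t$ the message is $\W^{(t)}$ and Server $n$ stores $\St_n^{(t)}$. Entropies are always evaluated for a fixed history, so knowledge of the history costs nothing. A scheme must satisfy the following for every history under consideration.
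\begin{itemize}
\item {\bf Independence:} The initial message and storage are functions of a random variable $V^{(0)}$. The user of slot $t$ holds $V^{(t)}$, which consists of a uniform increment $\De^{(t)}\in\F_q^L$ and private randomness. The $V^{(t)}$ take finitely many values and are independent of each other and of the history.
\item {\bf Causality:} Every function and decision in slot $t$ may depend on $t$ and on slots $1,\dots,t$ of the history, but not on later slots.
\item {\bf Update:} Depending on the history alone, the update is accepted ($\theta^{(t)}=1$) or declined ($\theta^{(t)}=0$), and
\begin{align}
\W^{(t)}=\W^{(t-1)}+\theta^{(t)}\De^{(t)}.
\end{align}
The upload $\Q_n^{(t)}$ is a function of $V^{(t)}$, and is empty for $n\notin\cU^{(t)}$.
\item {\bf $X^{(t)}$-security:} $I(\De^{(t)};\Q^{(t)}_{\cX})=0$ whenever $|\cX|\le X^{(t)}$.
\item {\bf Storage transition:} $\St_n^{(t)}$ is a function of $(\St_n^{(t-1)},\Q_n^{(t)})$, and equals $\St_n^{(t-1)}$ for $n\notin\cU^{(t)}$.
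\item {\bf Storage cost:} $H(\St_n^{(t)})\le m_n$ for all $t\ge0$. We put $M=\sum_nm_n$ and $m=\max_nm_n$.
\item {\bf Read:} The download $\A_n^{(t)}$ is a function of $\St_n^{(t)}$, and is empty for $n\notin\cR^{(t)}$. The reader estimates $\W^{(t)}$ from the downloads.
\end{itemize}
We write $D_n^{(t)}(\sigma)=H(\A_n^{(t)})$ and $U_n^{(t)}(\sigma)=H(\Q_n^{(t)})$. Note that $D_n^{(t)}\le m_n$. A scheme is \emph{memoryless} if each operation depends on the history only through its own available set and security level, as required in \cite{JJ,ZJJ}.

{\it Random dropouts.} Here the history has $T$ slots and is random, and $X^{(t)}=X$ is fixed. An \emph{$\epsilon$-scheme} is one in which each update is declined with probability at most $\epsilon$ and each read is wrong with probability at most $\epsilon$.

The \emph{status} of Server $n$ in slot $t$ is the pair of bits indicating whether $n\in\cR^{(t)}$ and whether $n\in\cU^{(t)}$. We say that the servers \emph{fail independently} if their status sequences are mutually independent and are generated as follows. In slot $1$, Server $n$ draws its status from a distribution in which the read bit has mean $a_n$ and the update bit has mean $b_n$. In each later slot it keeps its status with probability $\rho_n\le\rho<1$, and otherwise draws it afresh from the same distribution. The two bits may be dependent, or even equal. We impose the average communication budgets
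\begin{align}\label{eq:budget}
\E D_n^{(t)}\le a_nd_n,\qquad \E U_n^{(t)}\le b_nu_n,\qquad n\in[N],\ t\in[T],
\end{align}
where $d_n$ and $u_n$ may be infinite.

{\it Worst-case dropouts.} Here time is unbounded and $m_n=\mu_nL$, where $\mu_1\le\dots\le\mu_N$ are positive rationals or $\infty$. Fix integers $0\le\Omega\le R_r\le N$. A history is \emph{admissible} if $|\cR^{(t)}|\ge R_r$ and $|\cU^{(t)}|\ge N-\Omega+X^{(t)}$ for all $t$. An \emph{$(R_r,\Omega)$-scheme} accepts every update and answers every read correctly in every admissible history. Its normalized costs are
\begin{align}
C_r^{(t)}=\frac1L\sum_nD_n^{(t)},\qquad C_u^{(t)}=\frac1L\sum_nU_n^{(t)},\qquad C_s^{(t)}=\frac1L\sum_nH(\St_n^{(t)}).
\end{align}
Slot $t$ is \emph{steady} if every set of $\Omega$ servers has been the dropout set of an update by slot $t$. This holds in the steady state of \cite{JJ,ZJJ}.

\section{Main Results}
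Our first result is the capacity under independent failures. Define
\begin{align}
\pi_n=(a_n+b_n-1)^+,\qquad w_n=\min(m_n,d_n,u_n),\qquad
\Lambda=\max_{h\ge0}\Big(\sum_n\pi_n\min(w_n,h)-Xh\Big).
\end{align}
For $X=0$ this is $\Lambda=\sum_n\pi_nw_n$. For $g\in[T]$ let $\kappa=\lfloor\log_2(T/g+1)\rfloor$.

\begin{theorem}\label{thm:cap}
Let the servers fail independently, and let $0<\epsilon<1$.
\begin{enumerate}
\item Every $\epsilon$-scheme that meets \eqref{eq:budget} satisfies, for every $g\in[T]$,
\begin{align}\label{eq:capconv}
\Big(1-2\epsilon-\frac2\kappa\Big)L\le\Lambda+\Big(\frac4\kappa+\rho^g\Big)M+m\big(1+\sqrt{X+1}\big)+1.
\end{align}
\item Suppose that the $w_n$ are integers and $q\ge\sum_nw_n$. For every positive integer $L\le\Lambda-m\sqrt{2N\ln(1/\epsilon)}$ there is a memoryless linear $\epsilon$-scheme that meets \eqref{eq:budget} for all $T$.
\end{enumerate}
Consequently, under the assumptions of part 2, if $m$ and $\rho$ are fixed, $N,T\to\infty$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(N)$, then the largest possible $L$ is $\Lambda+o(N)$.
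\end{theorem}

The last statement follows by taking $g=\lceil\sqrt T\rceil$. Part 1 is derived from the next theorem, which makes no assumption on the distribution of the dropouts.

\begin{theorem}\label{thm:two}
Consider any distribution of the history, any $\epsilon$-scheme and any $g\in[T]$. There is a slot $t$, $g\le t\le T$, with the following property. Let $(\sigma,\tilde\sigma,\cX)$ be jointly distributed so that $\sigma$ and $\tilde\sigma$ each have the given distribution, they agree in slots $1,\dots,t-g$, and $\cX$ is a set of at most $X$ servers. Then
\begin{align}\label{eq:two}
(1-2\epsilon)L\le\E\sum_{n\in(\tilde\cR^{(t)}\cap\,\cU^{(t)})\setminus\cX}\min\big\{D_n^{(t)}(\tilde\sigma),U_n^{(t)}(\sigma)\big\}+\frac{4M+2L}{\kappa}+1,
\end{align}
where $\tilde\cR^{(t)}$ belongs to $\tilde\sigma$ and $\cU^{(t)}$ to $\sigma$.

For $g=1$ the order $M/\log T$ of the error term is optimal. For all $T$ and $L$ there are a distribution and a scheme with $\epsilon=X=0$ and $M=2L\lceil\log_2(T+1)\rceil$ such that, for every $t$, some such coupling makes the expectation zero.
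\end{theorem}

\begin{remark}\label{rem:add}
Suppose that each storage transition is injective in the old storage for every fixed upload, as when servers add the upload to their content. Then $(4M+2L)/\kappa$ in \eqref{eq:two} can be replaced by $(M+L)/\lfloor T/g\rfloor$.
\end{remark}

\begin{remark}\label{rem:ahead}
Theorem \ref{thm:cap} fails without causality. Let $m_n=1$, $X=\rho=0$ and $q\ge N$, and let the two status bits be independent with means $a,b\in(0,1)$. If $\cU^{(1)},\dots,\cU^{(T)}$ are announced in advance, then for fixed $T$ and $N\to\infty$ every rate $L/N<ab$ is achievable with $\epsilon\to0$. We prove this in Section \ref{sec:sharp}.
\end{remark}

For worst-case dropouts, put $E=N-R_r$ and $K=R_r-\Omega$. For $\cS\subset[N]$ and an integer $r\ge0$, define a water level and a cost by
\begin{align}\label{eq:eta}
\eta(\cS,r)=\min\Big\{h\ge0:\sum_{n\in\cS}\min(\mu_n,h)\ge1+rh\Big\},\qquad \Gamma(\cS,r)=1+r\,\eta(\cS,r).
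\end{align}

\begin{theorem}\label{thm:wc}
For every $q$, an $(R_r,\Omega)$-scheme exists for some $L$ if and only if $\mu_1+\dots+\mu_K\ge1$. In every admissible history, every such scheme satisfies
\begin{align}
C_u^{(t)}&\ge\Gamma(\cU^{(t)},E+X^{(t)})&&\text{in every slot,}\\
C_r^{(t)}&\ge\Gamma(\cR^{(t)},\Omega),\quad C_s^{(t)}\ge\Gamma([N],E+\Omega)&&\text{in every steady slot.}
\end{align}
Whenever the condition holds, one memoryless linear scheme has costs at most these three values in every slot.
\end{theorem}

\begin{remark}
The least update threshold is therefore $N-R_r+K^*+X^{(t)}$, where $K^*$ is the least $K$ with $\mu_1+\dots+\mu_K\ge1$. Equal $\mu_n$ give the setting of \cite{JJ}, and $\mu_n\in\{1/K_c,\infty\}$ gives that of \cite{ZJJ}. In the motivating example of \cite{ZJJ}, the water levels are $1/3$ for the read and $5/12$ for the update. They yield the costs $5/3$ and $9/4$ found there.
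\end{remark}

\section{Converse Proofs}
\subsection{Converse Proof of Theorem \ref{thm:two}}
The idea is to find a stretch of time in which the servers forget almost nothing about old updates, and the state of the system reveals almost nothing about a group of new ones. After such a stretch, we can draw a second past that explains the present state, and each server can almost rewind itself into that past. There the new dropouts have not yet happened, so a read from a different continuation of the history must still succeed.

Fix a history $\sigma$ and let $\Sigma^{(k)}=(\St^{(k)}_{[N]},\W^{(k)})$. For $0\le i\le k\le T$ define
\begin{align}
F(i,k)=H(\Sigma^{(k)}\mid V^{(i,k]}),\qquad G(i,k)=\sum_nH(\St_n^{(k)}\mid V^{(i,k]}).
\end{align}
Both are nondecreasing in $i$, since conditioning reduces entropy. Both are nonincreasing in $k$. Indeed, for $i\le j\le k$, the state $\Sigma^{(k)}$ is a function of $(\Sigma^{(j)},V^{(j,k]})$, and $V^{(j,k]}$ is independent of $V^{[0,j]}$. Hence
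\begin{align}
F(i,k)\le H(\Sigma^{(j)}\mid V^{(i,k]})=F(i,j),
\end{align}
and the same argument applies to each term of $G$. Also $0\le F+G\le2M+L$.

\begin{lemma}\label{lem:rewind}
Let $0\le i\le j<t\le k\le T$, let $\tilde\sigma$ be a history that agrees with $\sigma$ in slots $1,\dots,j$, and let $|\cX|\le X$. Then
\begin{align}\label{eq:rewind}
\theta^{(t)}L\le\sum_{n\in(\tilde\cR^{(t)}\cap\,\cU^{(t)})\setminus\cX}\min\big\{D_n^{(t)}(\tilde\sigma),U_n^{(t)}(\sigma)\big\}+e(\tilde\sigma)+\lambda,
\end{align}
where $\theta^{(t)}$ refers to $\sigma$, the quantity $e(\tilde\sigma)$ is $H(\W^{(t)}\mid\A^{(t)}_{[N]})$ evaluated under $\tilde\sigma$, and
\begin{align}
\lambda=\big[F(t,k)-F(i,k)\big]+\big[G(i,j)-G(i,k)\big].
\end{align}
\end{lemma}

\begin{proof}
We place three runs of the scheme on one probability space.
\begin{itemize}
\item The first run has history $\sigma$ and inputs $V^{[0,k]}$. Put $Y=V^{(t,k]}$.
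\item Let $\bar V^{[0,t]}$ be a conditionally independent copy of $V^{[0,t]}$ given $(\Sigma^{(k)},Y)$. The second run, marked by bars, has history $\sigma$ and inputs $(\bar V^{[0,t]},Y)$. The triples $(\bar V^{[0,t]},Y,\Sigma^{(k)})$ and $(V^{[0,t]},Y,\Sigma^{(k)})$ have the same distribution. In particular $\bar\Sigma^{(k)}=\Sigma^{(k)}$ with probability one.
\item Let $\Xi$ be distributed as $V^{(j,t]}$ and independent of everything above. The third run, marked by tildes, has history $\tilde\sigma$ and inputs $(\bar V^{[0,j]},\Xi)$. These inputs have the correct distribution. By causality, the third run coincides with the second up to slot $j$.
\end{itemize}
We bound from both sides the entropy of $\theta^{(t)}\De^{(t)}$ given
\begin{align}
Z=\big(V^{[0,t-1]},\ \Q^{(t)}_{\cX},\ Y,\ \bar V^{(i,t]},\ \Xi\big).
\end{align}

{\bf (Lower bound)} By independence and security, $\theta^{(t)}\De^{(t)}$ has entropy $\theta^{(t)}L$ given the first three components of $Z$. The component $\Xi$ is independent of the first two runs. Since $\De^{(t)}$, $V^{[0,t-1]}$ and $\Q_{\cX}^{(t)}$ are functions of $V^{[0,t]}$,
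\begin{align}
\theta^{(t)}L-H(\theta^{(t)}\De^{(t)}\mid Z)&\le I(V^{[0,t]};\bar V^{(i,t]}\mid Y)\notag\\
&\le I(\Sigma^{(k)};\bar V^{(i,t]}\mid Y)\notag\\
&=I(\Sigma^{(k)};V^{(i,t]}\mid Y)=F(t,k)-F(i,k).\label{eq:low}
\end{align}
The second line uses the conditional independence of the copy, and the third uses the equality of distributions.

{\bf (Upper bound)} The first two runs end with the same message and share all increments after slot $t$. Therefore $\W^{(t)}=\bar\W^{(t)}$, and
\begin{align}
\theta^{(t)}\De^{(t)}=\tilde\W^{(t)}-\big(\tilde\W^{(t)}-\bar\W^{(j)}\big)+\big(\bar\W^{(t)}-\bar\W^{(j)}\big)-\W^{(t-1)}.
\end{align}
The last three terms are functions of $\Xi$, $\bar V^{(j,t]}$ and $V^{[0,t-1]}$ respectively, and so of $Z$. It follows that
\begin{align}\label{eq:up}
H(\theta^{(t)}\De^{(t)}\mid Z)\le H(\tilde\W^{(t)}\mid Z)\le e(\tilde\sigma)+\sum_{n\in\tilde\cR^{(t)}}H(\tilde\A_n^{(t)}\mid Z).
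\end{align}
Each term of the sum is at most $D_n^{(t)}(\tilde\sigma)$. Moreover, $\tilde\A_n^{(t)}$ is a function of $(\bar\St_n^{(j)},\Xi)$, so
\begin{align}\label{eq:local}
H(\tilde\A_n^{(t)}\mid Z)\le H(\St_n^{(k)}\mid Z)+\gamma_n,\qquad
\gamma_n=H(\bar\St_n^{(j)}\mid\St_n^{(k)},\bar V^{(i,t]},Y).
\end{align}
The storage $\St_n^{(k)}$ is a function of $(V^{[0,t-1]},\Q_n^{(t)},Y)$. Thus $H(\St_n^{(k)}\mid Z)$ is at most $U_n^{(t)}(\sigma)$, and it is zero if $n\in\cX$ or $n\notin\cU^{(t)}$. Finally, by the equality of distributions, and because $\St_n^{(k)}$ is a function of $(\St_n^{(j)},V^{(j,k]})$,
\begin{align}
\gamma_n=H(\St_n^{(j)}\mid\St_n^{(k)},V^{(i,k]})=H(\St_n^{(j)}\mid V^{(i,j]})-H(\St_n^{(k)}\mid V^{(i,k]}).
\end{align}
The $\gamma_n$ are therefore nonnegative and add up to $G(i,j)-G(i,k)$. Combining \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:local} gives \eqref{eq:rewind}.
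\end{proof}

We now let $\sigma$ be random and find a stretch on which $\lambda$ is small on average.

\begin{lemma}\label{lem:halve}
There are $0\le i\le j<t\le k\le T$ with $t=j+g$ and $\E\lambda\le(4M+2L)/\kappa$.
\end{lemma}

\begin{proof}
Let $\Phi=\E(F+G)$. Since $F(i,j)\ge F(i,k)$ and $G(t,k)\ge G(i,k)$,
\begin{align}\label{eq:phi}
\E\lambda\le\Phi(i,j)+\Phi(t,k)-2\Phi(i,k).
\end{align}
An interval $(i,k]$ of length $g(2^s-1)$, $s\ge1$, splits into a middle part $(j,t]$ of length $g$ and two outer parts $(i,j]$ and $(t,k]$ of length $g(2^{s-1}-1)$. By \eqref{eq:phi}, passing to one of the outer parts increases $\Phi$ by at least $\E\lambda/2$. Start from $(0,g(2^\kappa-1)]\subset(0,T]$ and take $\kappa$ such steps. The total increase is at most $2M+L$, so one step has $\E\lambda\le2(2M+L)/\kappa$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two} and Remark \ref{rem:add}]
Take $i,j,t,k$ from Lemma \ref{lem:halve}. They do not depend on the coupling. Apply Lemma \ref{lem:rewind} to each realization of $(\sigma,\tilde\sigma,\cX)$ and average. Since $\sigma$ has the given distribution, $\E\theta^{(t)}\ge1-\epsilon$. Since $\tilde\sigma$ has it too, Fano's inequality gives $\E e(\tilde\sigma)\le\epsilon L+1$. This proves \eqref{eq:two}.

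For injective transitions, take $i=j$ and $k=t$ instead. Then $G(j,t)=G(j,j)$ and $F(j,t)=F(j,j)$, so $\lambda=H(\Sigma^{(t)})-H(\Sigma^{(t-g)})$. Over $t=g,2g,\dots,g\lfloor T/g\rfloor$ these differences add up to at most $M+L$. One of them has mean at most $(M+L)/\lfloor T/g\rfloor$.
\end{proof}

\subsection{Converse Proof of Theorem \ref{thm:cap}}
\begin{proof}
Let $t$ be given by Theorem \ref{thm:two}.

{\bf (The coupling)} The histories $\sigma$ and $\tilde\sigma$ are identical up to slot $t-g$, and each server makes its draws in the same slots in both. Each draw of Server $n$ after slot $t-g$ is made as follows. First choose its read bit in $\tilde\sigma$ and its update bit in $\sigma$, with means $a_n$ and $b_n$, so that both equal $1$ with the least possible probability, which is $\pi_n$. Then complete the two statuses independently, each from its conditional distribution given the bit already chosen. All draws use independent randomness. Both histories have the required distribution.

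Let $\mathcal G$ be the set of servers in $\tilde\cR^{(t)}\cap\cU^{(t)}$ that make a draw in $(t-g,t]$. The events $\{n\in\mathcal G\}$ are independent and have probability at most $\pi_n$. If $\pi_n>0$, then considering the last draw of Server $n$ up to slot $t$ gives
\begin{align}
\Pr(n\in\mathcal G\mid\tilde\sigma)\le\pi_n/a_n,\qquad\Pr(n\in\mathcal G\mid\sigma)\le\pi_n/b_n.
\end{align}
Together with \eqref{eq:budget} and $D_n^{(t)}\le m_n$, this yields
\begin{align}\label{eq:each}
\E\Big[\mathbf 1_{\{n\in\mathcal G\}}\min\big\{D_n^{(t)}(\tilde\sigma),U_n^{(t)}(\sigma)\big\}\Big]\le\pi_nw_n.
\end{align}
If $\pi_n=0$, both sides of \eqref{eq:each} vanish.

{\bf (The colluding set)} Order the servers by decreasing $w_n$. Let $\mathcal J$ be the shortest initial segment with $\sum_{n\in\mathcal J}\pi_n\ge X$, or $[N]$ if there is none. Then
\begin{align}\label{eq:J}
\sum_{n\in\mathcal J}\pi_n\le X+1,\qquad\sum_{n\notin\mathcal J}\pi_nw_n\le\Lambda.
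\end{align}
The second inequality is trivial if $\mathcal J=[N]$. Otherwise it follows by taking $h=\max_{n\notin\mathcal J}w_n$ in the definition of $\Lambda$. Let $\cX$ consist of $X$ members of $\mathcal G\cap\mathcal J$, or of all of them if there are fewer. The mean and the variance of $|\mathcal G\cap\mathcal J|$ are at most $X+1$, so $\E|(\mathcal G\cap\mathcal J)\setminus\cX|\le1+\sqrt{X+1}$.

Now split the expectation in \eqref{eq:two} into three parts. Servers with no draw in $(t-g,t]$ contribute at most $\rho^gM$. Servers in $(\mathcal G\cap\mathcal J)\setminus\cX$ contribute at most $m(1+\sqrt{X+1})$. Servers in $\mathcal G\setminus\mathcal J$ contribute at most $\Lambda$, by \eqref{eq:each} and \eqref{eq:J}. This proves \eqref{eq:capconv}.
\end{proof}

\subsection{Converse Proof of Theorem \ref{thm:wc}}
The first lemma collects the cut-set arguments of \cite{JJ,ZJJ}. The second bounds the linear programs that they lead to.

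\begin{lemma}\label{lem:cut}
For an $(R_r,\Omega)$-scheme, an admissible history, slots $t\le s\le k$ and $|\cX|\le X^{(t)}$,
\begin{align}
L\le\sum_{n\in(\cR^{(k)}\cap\,\cU^{(t)})\setminus\cX}\min\big\{U_n^{(t)},H(\St_n^{(s)}),D_n^{(k)}\big\}.
\end{align}
\end{lemma}
\begin{proof}
Let $Z=(V^{[0,t-1]},V^{(t,k]},\Q^{(t)}_{\cX})$. Then $L=H(\W^{(k)}\mid Z)\le\sum_{n\in\cR^{(k)}}H(\A_n^{(k)}\mid Z)$. Given $Z$, the upload $\Q_n^{(t)}$ determines $\St_n^{(s)}$, which determines $\A_n^{(k)}$. All three are determined by $Z$ if $n\in\cX$ or $n\notin\cU^{(t)}$.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $|\cS|>r$ and $0\le y_n\le\mu_n$ for $n\in\cS$. If the $y_n$ add up to at least $1$ after any $r$ of them are removed, then $\sum_{n\in\cS}y_n\ge\Gamma(\cS,r)$.
\end{lemma}
\begin{proof}
Let $h$ be the $(r+1)$-th largest $y_n$. Then $\sum_{n\in\cS}\min(y_n,h)\ge1+rh$. This shows both that $h\ge\eta(\cS,r)$ and that $\sum_{n\in\cS}y_n\ge1+rh$.
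\end{proof}

\begin{proof}[Proof of the converse]
{\bf (Feasibility)} Consider an update with any security level $X\le\Omega$ and with $\Omega-X$ dropouts. Choose the dropouts and $\cX$ so that their union is $[R_r]\setminus[K]$, and read from $[R_r]$. Lemma \ref{lem:cut} gives $\mu_1+\dots+\mu_K\ge1$. In particular $K\ge1$.

{\bf (Upload cost)} Split any $E+X^{(t)}$ members of $\cU^{(t)}$ into a set $\cX$ of size $X^{(t)}$ and a set of size $E$, and let the latter drop out of the read in slot $t+1$. By causality this choice does not affect $U_n^{(t)}$. By Lemma \ref{lem:cut}, Lemma \ref{lem:lp} applies to $\cS=\cU^{(t)}$, $r=E+X^{(t)}$ and $y_n=\min(U_n^{(t)}/L,\mu_n)$.

{\bf (Download cost)} If slot $t$ is steady, any $\Omega$ members of $\cR^{(t)}$ have been the dropout set of an update. By Lemma \ref{lem:cut}, Lemma \ref{lem:lp} applies to $\cS=\cR^{(t)}$, $r=\Omega$ and $y_n=D_n^{(t)}/L$.

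{\bf (Storage)} If slot $t$ is steady, split any $E+\Omega$ servers into a past update dropout set and $E$ servers that drop out of the read in slot $t+1$. By Lemma \ref{lem:cut}, Lemma \ref{lem:lp} applies to $\cS=[N]$, $r=E+\Omega$ and $y_n=H(\St_n^{(t)})/L$.
\end{proof}

\section{Achievability Proofs}
The schemes for Theorems \ref{thm:cap} and \ref{thm:wc} share one update rule. There is a vector space of \emph{configurations}, and the message and the content of each server are linear functions of the configuration. The system starts in a configuration with message $\W^{(0)}$. For each update we specify a subspace $\mathcal V$ of configurations that vanish at the dropout servers. The user draws a uniform member of $\mathcal V$ with message $\De^{(t)}$, and each available server adds its part of that member to its storage.

\begin{lemma}\label{lem:sec}
Suppose that for every $\cX\subset\cU^{(t)}$ with $|\cX|\le X^{(t)}$ and every $\boldsymbol\delta\in\F_q^L$, some member of $\mathcal V$ has message $\boldsymbol\delta$ and vanishes at the servers $\cX$. Then the update is correct and $X^{(t)}$-secure.
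\end{lemma}
\begin{proof}
Correctness follows from linearity. Adding the given member is a bijection from the members of $\mathcal V$ with message $\mathbf 0$ to those with message $\boldsymbol\delta$, and it does not change what $\cX$ receives.
\end{proof}

We begin with the worst-case scheme, which is the more involved of the two.

\subsection{Motivating Example}
Let $N=5$, $R_r=4$, $\Omega=E=1$ and $L=7$, and let the servers hold $1,2,4,4,4$ symbols. Arrange the storage in four layers, where layer $j$ contains the $j$-th symbol of every server that has one. The layers have $5,4,3,3$ symbols.

Each layer encodes its input with one free symbol and one parity check. It stores as many coded symbols as it has room for and passes the rest, its \emph{carry}, to the next layer as input. Layer $1$ turns the $7$ message symbols into $9$, stores $5$ and carries $4$. The later carries have $2$, $1$ and $0$ symbols.

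A read without dropouts downloads only layers $1$ and $2$, that is, $9$ symbols. The two symbols of the second carry are unknown. The parity check of layer $2$ confines the second carry, and with it the first, to a line. The parity check of layer $1$ confines the first carry to a hyperplane. If the layers are joined by a generic linear map, the line meets the hyperplane in one point, and the message is decoded. The cost is $9/7=\Gamma([5],1)$.

Now consider an update with $X^{(t)}=0$ from which Server $2$ drops out. The free symbols of layers $1$ and $2$ make the two symbols of Server $2$ zero. The free symbol of layer $3$ makes the third carry zero, so layer $4$ needs no upload. The cost is $10/7=\Gamma(\{1,3,4,5\},1)$.

In general, a parity check that is not spent on a dropout server reveals one dimension of the carry, and an unspent free symbol cancels one. Generic maps let these savings add up, whichever layers they come from.

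\subsection{General Scheme for Theorem \ref{thm:wc}}
Assume $\mu_1+\dots+\mu_K\ge1$, and note that $E+\Omega=N-K$. The value $h=\min(\mu_K,1)$ satisfies the inequality in \eqref{eq:eta} for $([N],E+\Omega)$. Hence $\eta^*=\eta([N],E+\Omega)$ exists and is at most $\mu_K$. If $|\cS|\ge K+r$, then
\begin{align}
\sum_{n\in\cS}\min(\mu_n,\eta^*)\ge1+(N-K)\eta^*-(N-|\cS|)\eta^*\ge1+r\eta^*,
\end{align}
so $\eta(\cS,r)$ exists and is at most $\eta^*$. This covers all pairs $(\cS,r)$ in Theorem \ref{thm:wc}. Each such level is rational and satisfies the inequality in \eqref{eq:eta} with equality.

Choose $L$ so that all these $L\eta(\cS,r)$ and all finite $L\mu_n$ are integers. We may assume $q>3^{N+1}L$. Otherwise we work over an extension field, which multiplies all lengths by its degree and leaves the normalized costs unchanged.

\subsubsection{Construction of the Storage}
There are $J=L\eta^*$ layers. Layer $j$ has one symbol at each server of $\mathcal N_j=\{n:L\mu_n\ge j\}$. Since $\eta^*\le\mu_K$, its size $N_j$ exceeds $E+\Omega$. For $h=L\eta(\cS,r)$, equality in \eqref{eq:eta} reads
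\begin{align}\label{eq:count}
\sum_{j=1}^h|\mathcal N_j\cap\cS|=L+rh=L\,\Gamma(\cS,r).
\end{align}
In particular the total storage is $L\,\Gamma([N],E+\Omega)$. Define the carry lengths
\begin{align}\label{eq:ell}
\ell_j=L-\sum_{i=1}^j(N_i-E-\Omega).
\end{align}
By \eqref{eq:count} they decrease from $\ell_0=L$ to $\ell_J=0$.

For $j\in[J]$ take nested Reed--Solomon codes $\mathcal K_j\subset\mathcal C_j$ of length $N_j+\ell_j$, with dimensions $\Omega$ and $N_j+\ell_j-E=\ell_{j-1}+\Omega$. Write their words as $(\mathbf s,\mathbf c)$, where $\mathbf s$ is indexed by $\mathcal N_j$ and $\mathbf c\in\F_q^{\ell_j}$. Let $\phi_j:\mathcal C_j\to\F_q^{\ell_{j-1}}$ be a linear surjection with kernel $\mathcal K_j$, to be chosen below. A configuration is a sequence $(\mathbf s_j,\mathbf c_j)\in\mathcal C_j$, $j\in[J]$, such that
\begin{align}
\phi_j(\mathbf s_j,\mathbf c_j)=\mathbf c_{j-1}\qquad\text{for }2\le j\le J.
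\end{align}
Its message is $\mathbf c_0=\phi_1(\mathbf s_1,\mathbf c_1)$. Server $n$ stores its entries of the $\mathbf s_j$, of which there are at most $L\mu_n$. The carries are not stored.

Call subspaces $\cP,\cY\subset\F_q^\ell$ \emph{transversal} if $\dim(\cP+\cY)=\min(\ell,\dim\cP+\dim\cY)$. Each operation below defines pairs $(\cP_j,\cY_j)$. We assume for now that all of them are transversal.

\subsubsection{Execution of the Read Operation}
Let $\cR=\cR^{(t)}$ and $h=L\eta(\cR,\Omega)$. The user downloads the available symbols of layers $1,\dots,h$. By \eqref{eq:count} the cost is at most $\Gamma(\cR,\Omega)$. Put $e_j=|\mathcal N_j\setminus\cR|\le E$. Then \eqref{eq:count} and \eqref{eq:ell} give
\begin{align}\label{eq:readcount}
\ell_h=\sum_{j=1}^h(E-e_j).
\end{align}
By linearity, it suffices to show that a configuration whose downloaded symbols are zero has message zero.

For $j\le h$ let $\mathcal C_j'$ consist of the words of $\mathcal C_j$ whose part $\mathbf s$ vanishes on $\cR$, and let $\cY_j$ be the space of their carries. By the MDS property, $\dim\mathcal C_j'=(\ell_j+e_j-E)^+$. Since $\mathcal C_j$ has minimum distance $E+1>e_j$, a word of $\mathcal C'_j$ is determined by its carry, so $\cY_j$ has the same dimension. Define
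\begin{align}
\cP_h=\F_q^{\ell_h},\qquad\cP_{j-1}=\phi_j\big(\{(\mathbf s,\mathbf c)\in\mathcal C_j':\mathbf c\in\cP_j\}\big).
\end{align}
By downward induction, a configuration whose downloaded symbols are zero has $\mathbf c_j\in\cP_j$ for $j=h,\dots,0$. By transversality,
\begin{align}
\dim\cP_{j-1}\le\dim(\cP_j\cap\cY_j)\le\big(\dim\cP_j-(E-e_j)\big)^+.
\end{align}
Now \eqref{eq:readcount} gives $\cP_0=\{\mathbf 0\}$, so the read is correct.

\subsubsection{Execution of the Update Operation}
Let $\cU=\cU^{(t)}$, $X=X^{(t)}$ and $h=L\eta(\cU,E+X)$. Let $\mathcal V$ consist of the configurations whose stored symbols vanish outside $\cU$ and in all layers above $h$. By \eqref{eq:count} the upload cost is at most $\Gamma(\cU,E+X)$.

To apply Lemma \ref{lem:sec}, it suffices to consider $\cX\subset\cU$ with $|\cX|=X$. Put $\mathcal Z=([N]\setminus\cU)\cup\cX$ and $z_j=|\mathcal N_j\cap\mathcal Z|\le\Omega$. Then \eqref{eq:count} and \eqref{eq:ell} give
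\begin{align}\label{eq:upcount}
\ell_h=\sum_{j=1}^h\big(\Omega-X-|\mathcal N_j\setminus\cU|\big)\le\sum_{j=1}^h(\Omega-z_j).
\end{align}
For $j\le h$ let $\mathcal C_j'$ now consist of the words of $\mathcal C_j$ whose part $\mathbf s$ vanishes on $\mathcal Z$, and let $\cY_j$ be the space of carries of $\mathcal K_j\cap\mathcal C_j'$. Any $\Omega$ coordinates of a word of $\mathcal K_j$ can be prescribed freely. Hence $\phi_j$ maps $\mathcal C'_j$ onto $\F_q^{\ell_{j-1}}$, and $\dim\cY_j=\min(\ell_j,\Omega-z_j)$. Define
\begin{align}
\cP_h=\{\mathbf 0\},\qquad\cP_{j-1}=\phi_j\big(\{(\mathbf s,\mathbf c)\in\mathcal C_j':\mathbf c\in\cP_j\}\big).
\end{align}
Send a vector of $\F_q^{\ell_{j-1}}$ to the carry of any of its preimages in $\mathcal C_j'$, taken modulo $\cP_j+\cY_j$. This is a well-defined linear map with kernel $\cP_{j-1}$. By transversality,
\begin{align}
\operatorname{codim}\cP_{j-1}\le\operatorname{codim}(\cP_j+\cY_j)\le\big(\operatorname{codim}\cP_j-(\Omega-z_j)\big)^+.
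\end{align}
Now \eqref{eq:upcount} gives $\cP_0=\F_q^L$. Starting from any $\mathbf c_0=\boldsymbol\delta$, we can therefore choose $(\mathbf s_j,\mathbf c_j)\in\mathcal C_j'$ with $\phi_j(\mathbf s_j,\mathbf c_j)=\mathbf c_{j-1}$ and $\mathbf c_j\in\cP_j$, for $j=1,\dots,h$ in turn. As $\mathbf c_h=\mathbf 0$, all higher layers can be set to zero. This is the configuration required by Lemma \ref{lem:sec}.

\subsubsection{Choice of the Maps}
It remains to make all pairs transversal. The spaces $\cY_j$ do not depend on the maps, and the pair with $j=h$ is always transversal. For $j<h$, the space $\cP_j$ is the image under $\phi_{j+1}$ of a subspace that depends only on $\phi_{j+2},\dots,\phi_J$.

Start with arbitrary maps. For $j=J-1,\dots,1$ in turn, replace $\phi_{j+1}$ by $\mathbf B\phi_{j+1}$ for an invertible $\ell_j\times\ell_j$ matrix $\mathbf B$. This replaces each $\cP_j$ by $\mathbf B\cP_j$ and leaves all pairs with larger index unchanged. For a single pair, some $\mathbf B$ achieves transversality. Thus a suitable minor of the matrix of spanning vectors of $\mathbf B\cP_j$ and $\cY_j$ is a nonzero polynomial in the entries of $\mathbf B$, of degree at most $L$, whose nonvanishing implies transversality.

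There are at most $2^N+3^N$ pairs with index $j$, one for each $\cR$ and each $(\cU,\cX)$. The product of their polynomials and $\det\mathbf B$ is nonzero and has degree less than $q$, so some $\mathbf B$ over $\F_q$ is not a root. This completes the proof of Theorem \ref{thm:wc}.

\subsection{General Scheme for Theorem \ref{thm:cap}}
The function maximized in $\Lambda$ is concave and piecewise linear, with breakpoints among the $w_n$. It therefore has an integer maximizer $h$. Put $v_n=\min(w_n,h)$ if $\pi_n>0$, and $v_n=0$ otherwise. Let
\begin{align}
\zeta=m\sqrt{N\ln(1/\epsilon)/2},\qquad P=\Big\lfloor\sum_n(1-b_n)v_n+\zeta\Big\rfloor.
\end{align}
Since $L\le\Lambda-2\zeta$ and $\Lambda=\sum_n(a_n+b_n-1)v_n-Xh$,
\begin{align}\label{eq:deg}
P+Xh+L\le\sum_na_nv_n-\zeta.
\end{align}
We use Hoeffding's inequality \cite{Hoeffding}: a sum of $N$ independent variables in $[0,m]$ deviates from its mean by more than $\zeta$ in a given direction with probability at most $\exp(-2\zeta^2/(Nm^2))=\epsilon$.

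\subsubsection{Construction of the Storage}
A configuration is a polynomial of degree less than $P+Xh+L$. Its message consists of its $L$ highest coefficients. Server $n$ stores its values at $v_n$ points of $\F_q$, all points being distinct. An available server sends or receives at most $v_n\le w_n$ symbols, so the storage limits and \eqref{eq:budget} hold.

\subsubsection{Execution of the Read Operation}
The user downloads all available values and interpolates. By \eqref{eq:deg} this can fail only if $\sum_{n\in\cR^{(t)}}v_n<\sum_na_nv_n-\zeta$, which has probability at most $\epsilon$.

\subsubsection{Execution of the Update Operation}
The update is declined if the dropout servers hold more than $P$ points, which has probability at most $\epsilon$. Otherwise $\mathcal V$ consists of the configurations that vanish at those points. The dropout servers and any $X$ further servers hold at most $P+Xh$ points. For any message, the $P+Xh$ lowest coefficients can be chosen so that the polynomial vanishes at all of them. Lemma \ref{lem:sec} applies, and Theorem \ref{thm:cap} is proved.

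\subsection{Sharpness of Theorem \ref{thm:two} and Proof of Remark \ref{rem:ahead}}\label{sec:sharp}
{\bf (The error term)} We use two copies of Fenwick's prefix-sum structure \cite{Fenwick}. Let $\W^{(0)}=\mathbf 0$ and $\nu=\lceil\log_2(T+1)\rceil$. There are two banks, each with servers $0,\dots,\nu-1$ that store $L$ symbols. In each slot a fair coin selects the bank that receives the update.

If that bank has received $c$ increments so far, the update reaches its servers $i$ for which bit $i$ of $c$ is $0$. Such a server erases its content if $2^{i+1}$ divides $c$, and then adds the increment. A read reaches, in each bank, the servers $i$ for which bit $i$ of that bank's current count $c$ is $1$. Numbering the bank's increments from $0$, such a server holds the sum of the $2^i$ increments that start at number $2^{i+1}\lfloor c/2^{i+1}\rfloor$. These blocks partition $\{0,\dots,c-1\}$, so the downloads add up to the message. Thus $\epsilon=0$ and $M=2\nu L$.

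Given $t$, obtain $\tilde\sigma$ from $\sigma$ by reversing the coin of slot $t$. Consider the bank that $\sigma$ updates in slot $t$, and let $c$ be its count before that slot. Then $\cU^{(t)}$ consists of the zero bits of $c$, while in this bank $\tilde\cR^{(t)}$ consists of the one bits of $c$. The two sets are disjoint, which completes the proof of Theorem \ref{thm:two}.

{\bf (Update dropouts known in advance)} Fix a small $\delta>0$. Divide the servers into $2^T$ classes according to which updates reach them. A class of $N'$ servers stores a Reed--Solomon encoding of a vector of $\lfloor(a-\delta)N'\rfloor$ symbols. Let $\mathbf y$ be the concatenation of these vectors, and let $L=\lfloor(a-2\delta)bN\rfloor$. The message is $\mathbf C\mathbf y$, where $\mathbf C$ is a Vandermonde matrix with $L$ rows and distinct nodes.

For fixed $T$, with probability tending to one, every read reaches a fraction at least $a-\delta$ of every class and so recovers $\mathbf y$. Also with probability tending to one, the classes reached by update $t$ hold at least $(a-\delta)|\cU^{(t)}|-2^T\ge L$ coordinates of $\mathbf y$. Any $L$ columns of $\mathbf C$ are independent, so the user can realize any increment by adding to these coordinates alone. Letting $\delta\to0$ proves Remark \ref{rem:ahead}.

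\section{Conclusion}
We found the asymptotic capacity of RDCDS for independently failing servers with bounded storage, and its exact limits under worst-case threshold dropouts with arbitrary rational storage limits. In both settings the limits are set by the smallest overlap that a read and an update could have, and memoryless linear codes attain them.

Two questions remain for random dropouts. The error term $M/\log T$ is optimal for general dropout distributions, but we do not know whether convergence is faster when the servers fail independently. Theorem \ref{thm:two} also bounds systems with correlated failures, and we do not know for which correlations that bound can be met.

\end{document}
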